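\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\EK}{\mathcal E_K}
\newcommand{\Lp}[2]{\|#1\|_{L^{#2}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{Two-Sided Expectation Error Bounds for Transfer Learning\\ in Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A narrow shared layer lets auxiliary tasks influence what is learned for a main task, for better or worse. For linear networks with Gaussian data, Liu et al.\ (2026) bounded the expected main task error from above, up to unspecified constant factors, under a signal-to-noise condition imposed on every realization of the data. We replace this bound by an explicit formula with matching upper and lower bounds and leading constant one, and we remove the signal-to-noise condition. For a fixed number of tasks, a fixed relative spectral gap, and sample size proportional to the dimension $d$, the formula has relative error $O(d^{-1/2})$, uniformly over task vectors, noise levels, task weights, and feature covariances. We also prove an additive version whose remainder has optimal order, and a version that needs no gap and implies the earlier bound. The formula gives a condition for beneficial auxiliary learning that is necessary and sufficient outside a vanishing margin. Finally, we show that task weights and width chosen from the data compete with the best fixed choice, again with leading constant one.
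\end{abstract}

\section{Introduction}

Multi-task learning trains several predictors through one shared representation \citep{caruana}. Often only one of the tasks is of interest, and the others are included in the hope that they will help it. Whether they do is a comparison between two errors that are typically of the same order, so it cannot be settled by bounds that lose constant factors.

Formally, a training set consists of $N$ shared feature vectors in $\mathbb R^d$, labeled for one main task and $K$ auxiliary tasks. A linear network of width $q\le K$ is fitted with auxiliary weights $\lambda_1,\dots,\lambda_K$ and returns a main task estimator $\hat w_m$. We study
\[
E_K:=\E\big[(x^\top\hat w_m-y_m)^2\big],
\]
where the expectation covers the training set and a test point. \citet{liu} ask what determines $E_K$, when it is below the single-task error $E_0$, and how the weights should be chosen. Their main theorem states that, for $N\ge2d$ and well-conditioned features,
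\begin{equation}\label{eq:old}
E_K-\sigma_m^2\lesssim\sigma_{q+1}^2(W^*\Lambda)+\frac{\|w_m^*\|^2}{(r-1)^2}+\frac{\sigma_m^2}{N}\Big(\frac d{(r-1)^2}+q\Big),
\end{equation}
with larger prefactors for general $N>d+3$. The notation is that of Section~\ref{sec:setup}, and the hypothesis is
\begin{equation}\label{eq:snr}
\sigma_q(XW^*\Lambda)-\sigma_{q+1}(XW^*\Lambda)\ge r\|P_X\epsilon\Lambda\|\quad\text{for all }X,\epsilon,\qquad r>1.
\end{equation}

Three issues remain. Gaussian noise is unbounded, so \eqref{eq:snr} cannot hold as stated once any task is noisy. The bound is one-sided, so it cannot detect negative transfer. It can also be of order one when the excess error is of order $1/N$. We address all three.

\subsection{Our Contributions}

\paragraph{The error of a linear network.} We give an explicit expression $R+V$ for the excess error. Here $R$ is the bias plus variance of a fixed linear combination of the least squares estimators, and $V$ is the variance caused by having to learn that combination.

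\begin{theorem}[informal; see Theorem~\ref{th:main}]
Let $N\ge2d$ and $K+1\ll d$. Let $g$ be the relative gap after the $q$-th eigenvalue of the expected Gram matrix of the weighted least squares fits. Let $h$ be the smaller of $N/d$ and the ratio of the largest to the smallest weighted noise variance. Then
\[
E_K-\sigma_m^2=\Big(1+O\Big(\frac{K+1}{g^2}\sqrt{\frac hd}\Big)\Big)^2(R+V),
\]
with an absolute implied constant.
\end{theorem}

Theorem~\ref{th:main} covers all $N>d+3$. It also has an additive form in which an effective rank replaces $K+1$, and the remainder in that form is attained (Proposition~\ref{pp:sharp}). Theorem~\ref{th:nogap} dispenses with the gap. It yields a stronger form of \eqref{eq:old} without hypothesis \eqref{eq:snr} (Corollary~\ref{co:old}). Table~\ref{tab} compares these results with earlier ones.

\paragraph{Utility and weighting.} Corollary~\ref{co:iff} decides whether $E_K<E_0$ outside a small margin. Theorem~\ref{th:tune} gives a finite-sample guarantee for choosing the weights and the width from the training set. \citet{liu} have an exact utility condition and a consistent tuning rule for linear regression, but neither for networks.

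\begin{table}[t]
\centering\small
\caption{Results on the main task error of under-parameterized linear networks.}\label{tab}
\begin{tabular}{llll}
\hline
Source & Guarantee & Spectral condition & Conclusion\\\hline
\citet{yang} & asymptotic, high probability & eigengap & two-sided, additive\\
\citet{liu} & finite sample, expectation & \eqref{eq:snr} & upper bound\\
Theorem~\ref{th:main} & finite sample, expectation & relative gap & two-sided, relative\\
Theorem~\ref{th:nogap} & finite sample, expectation & no gap & two-sided, additive\\\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\citet{wu} showed that the width must be restricted for any transfer to occur in this architecture. We take the model from \citet{liu}, along with the idea of following one column through the low-rank perturbation. The other closest work is \citet{yang}, who obtain a high-probability limit of the error for tasks with shared covariates, as a truncation bias plus a variance. Our term $R$ extends their expression to unequal weighted noise levels. Their result does not control the expectation, and $R$ alone can be wrong by an unbounded factor (Section~\ref{sec:formula}). More recently, \citet{milanesio} analyzed auxiliary learning under online gradient descent, and \citet{cai} found minimax rates for estimating an exactly shared subspace. Neither treats $E_K$.

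The network is a reduced-rank regression estimator. \citet{anderson} gives the fixed-dimension limit law of such an estimator under a correct rank constraint, and \citet{bunea} bound the in-sample error summed over responses. We need the test error of one response under a possibly incorrect constraint.

On the technical side, expanding an empirical spectral projector into a linear term and a remainder by a contour integral is standard; see \citet{kl}. Measuring the perturbation relative to the unperturbed matrix follows \citet{jw}. What we add is a column-wise moment bound that stays at the correct scale where the expansion fails, and a lower bound on $V$ that absorbs the remainder. Our tuning criterion is a random-design form of Mallows' $C_p$ \citep{mallows}, in the spirit of \citet{hansen}.

\section{Problem Setup and Preliminaries}\label{sec:setup}

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. For a random vector or matrix, $\Lp Us=(\E\|U\|^s)^{1/s}$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants. We put $p=K+1$, and $e_m\in\mathbb R^p$ is the last standard basis vector.

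\paragraph{Data.} The rows of $X\in\mathbb R^{N\times d}$ are independent $\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$, and $N>d+3$ throughout. The label matrix is $Y=XW^*+\epsilon$, where $W^*=[w_1^*,\dots,w_K^*,w_m^*]$. The columns $\epsilon_t\sim\mathcal N(0,\sigma_t^2I_N)$ are independent of each other and of $X$. For positive weights, let $\Lambda=\diag(\sqrt{\lambda_1},\dots,\sqrt{\lambda_K},1)$ and
\begin{gather*}
\Theta=\Sigma_x^{1/2}W^*\Lambda,\qquad\Gamma=\Theta^\top\Theta,\qquad D=\diag(\lambda_1\sigma_1^2,\dots,\lambda_K\sigma_K^2,\sigma_m^2),\\
\rho=\frac dN,\qquad\tau=\frac d{N-d-1},\qquad\kappa=\frac\tau\rho=\frac N{N-d-1},\\
A=\Gamma+\rho D,\qquad B=\Gamma+\tau D,\qquad\Omega=\Gamma+D.
\end{gather*}
Note that $A\preceq B\preceq\kappa A$ and $A\preceq\Omega\preceq A/\rho$. The matrix $G=X\Sigma_x^{-1/2}$ is standard Gaussian, and $Z=\epsilon\Lambda$ has independent $\mathcal N(0,D)$ rows.

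\paragraph{Linear neural networks.} A network of width $1\le q\le K$ minimizes $\|(XW-Y)\Lambda\|_F$ over matrices $W$ of rank at most $q$. The estimator $\hat w_m$ is the last column of the minimizer. Let $P_X$ project onto the column space of $X$, and set
\[
M=P_XY\Lambda=G\Theta+P_XZ,\quad\hat A=\frac{M^\top M}N,\quad\hat\Theta=G^\dagger M=\Theta+G^\dagger Z,\quad\hat B=\hat\Theta^\top\hat\Theta.
\]
Let $\hat P$ project onto the top $q$ eigenvectors of $\hat A$, with ties broken measurably, and let $\hat Q=I-\hat P$. The Eckart--Young theorem gives $\hat w_m=X^\dagger M\hat Pe_m$ \citep[Section 2]{liu}.

\paragraph{Learning goal.} The excess error is therefore
\begin{equation}\label{eq:risk}
\EK:=E_K-\sigma_m^2=\E\|\hat\Theta\hat Pe_m-\Theta e_m\|^2.
\end{equation}
Since $\E(G^\top G)^{-1}=I/(N-d-1)$, least squares on the main task alone has $E_0-\sigma_m^2=\tau\sigma_m^2$.

\section{Auxiliary Data in Under-Parameterized Linear Networks}

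Section~\ref{sec:formula} states the error formula. Section~\ref{sec:utility} applies it and treats weight selection. The main theorem is proved in Section~\ref{sec:proof}.

\subsection{A Two-Sided Expectation Bound on the Generalization Error}\label{sec:formula}

Let $a_1\ge\dots\ge a_p$ be the eigenvalues of $A$, with orthonormal eigenvectors $u_j$. Put $c_j=u_j^\top e_m$, $P=\sum_{i\le q}u_iu_i^\top$, and $Q=I-P$. Define
\begin{equation}\label{eq:R}
R=\underbrace{\|\Theta Qe_m\|^2}_{\text{bias}}+\underbrace{\tau\|D^{1/2}Pe_m\|^2}_{\text{variance}}.
\end{equation}
When $a_q>a_{q+1}$, write $\Gamma_{ij}=u_i^\top\Gamma u_j$, and $f_{ij}=(c_ju_i+c_iu_j)/(a_i-a_j)$ for $i\le q<j$. Define
\begin{equation}\label{eq:V}
V=\frac1d\sum_{i\le q<j}a_ia_jf_{ij}^\top Bf_{ij}-\Big(\frac1d-\frac1N\Big)\sum_{i,i'\le q<j,j'}(\Gamma_{ii'}\Gamma_{jj'}+\Gamma_{ij'}\Gamma_{i'j})f_{ij}^\top Bf_{i'j'}.
\end{equation}
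We will see in \eqref{eq:ell} that $V$ is a variance, so $V\ge0$.

Additive remainders are expressed through a threshold $\mu>0$. Set
\[
J=A+\mu I,\qquad k=\tr(AJ^{-1}),\qquad T(x)=\mu^2x^\top AJ^{-2}x,\qquad g_j=\frac{|a_j-\mu|}{a_j+\mu},
\]
and $T=T(e_m)$. Thus $k\le K+1$ is an effective rank, and $T\le\sum_jc_j^2\min(a_j,\mu^2/a_j)$. We call $\mu>0$ \emph{admissible} if $a_{q+1}\le\mu\le a_q$ and $k\le d/160$. The last inequality is automatic under the standing assumption $K+1\ll d$ of \citet{liu}.

\begin{theorem}\label{th:main}
Suppose $a_q>a_{q+1}$.

(a) Let $K+1\le d/160$, $g=1-a_{q+1}/a_q$, and $h=\min\{N/d,\ \max_tD_{tt}/\min_tD_{tt}\}$, with $h=N/d$ if $D$ is singular. Then
\[
\big|\sqrt{\EK}-\sqrt{R+V}\big|\le\eta\sqrt V,\qquad\eta:=C\kappa\frac{K+1}{g^2}\sqrt{\frac hd}.
\]
In particular, if $\eta\le1$, then $(1-\eta)^2(R+V)\le\EK\le(1+\eta)^2(R+V)$.

(b) For any $K$ and any admissible $\mu\in(a_{q+1},a_q)$, with $\gamma=\min_jg_j$,
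\[
\big|\sqrt{\EK}-\sqrt{R+V}\big|\le C\frac{\kappa k}{\gamma^2d}\sqrt T.
\]
\end{theorem}

\paragraph{Remark.} Neither part involves the condition number of $\Sigma_x$ or asks the signal to exceed the noise. The relevant spectrum is that of $A=\Gamma+\rho D$. In particular, a heavily weighted task can occupy a unit of the shared layer through its noise alone.

The term $V$ cannot be dropped from (a). Take $K=q=\lambda_1=1$, $\Sigma_x=I$, $N\ge2d$, and a common noise level $0<\sigma\le1$. Let the two tasks be orthogonal, with $\|w_m^*\|^2=2$ and $\|w_1^*\|^2=1$. Then $g\ge1/3$ and $h=1$, so
\[
\EK=\big(1+O(d^{-1/2})\big)\Big[\underbrace{\tau\sigma^2}_R+\underbrace{(1+\tau\sigma^2)(2+3\sigma^2+\rho\sigma^4)/N}_V\Big].
\]
Here $R$ equals the single-task excess error, yet for $\sigma^2\ll1/d$ the network is worse by a factor of about $2/(d\sigma^2)$. Meanwhile the right side of \eqref{eq:old} is at least $1$ for every $N$.

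The remainder in (b) has the right dependence on $k$, $d$, and $\gamma$ simultaneously.

\begin{proposition}\label{pp:sharp}
Let $N\ge2d$, $s\in[1/2,1)$, and $K+1\le(1-s)^2d/160$. Take $W^*=0$, $q=1$, $D=\diag(s,\dots,s,1)$, and $\mu=\rho(1+s)/2$. Then $\sqrt{R+V}-\sqrt{\EK}\gtrsim\kappa k\sqrt T/(\gamma^2d)$.
\end{proposition}
\begin{proof}
Here $u_1=e_m$, $R=\tau$, and $V=\tau Ks^2/(d(1-s)^2)\le R$. The matrix $Z'=(G^\top G)^{-1/2}G^\top Z$ is independent of $G$ and determines $\hat A$. Hence
\[
\EK=\frac{\E\|Z'\hat Pe_m\|^2}{N-d-1}\le\frac{\E\|Z'e_m\|^2}{N-d-1}=R.
\]
The difference in question is thus at least $V/(3\sqrt R)$. Finally, $\kappa\le3$, $k\le2K$, $\gamma\ge(1-s)/4$, and $T\le\tau$.
\end{proof}

If the gap is small or zero, $R$ still describes the error, up to the part of the main task that lies near the threshold.

\begin{theorem}\label{th:nogap}
Let $\mu$ be admissible and $\gamma\in(0,1/2]$. Put $e_0=\sum_{j:g_j<\gamma}c_ju_j$. Then
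\[
\big|\sqrt{\EK}-\sqrt R\big|\le C\kappa\Big(\frac1\gamma\sqrt{\frac{kT}d}+\sqrt{T(e_0)}\Big).
\]
\end{theorem}

\begin{corollary}\label{co:old}
Let $K+1\le d/160$ and $\sigma_q(\Theta)>0$, and put $r_0^2=\sigma_q^2(\Theta)/(\rho\|D\|)\in(0,\infty]$. Then
\[
\EK\le C\kappa^2\Big[\sigma_{q+1}^2(\Theta)+\frac{\|\Sigma_x^{1/2}w_m^*\|^2}{r_0^2}+\frac{\sigma_m^2}N\Big(\frac d{r_0^2}+q\Big)\Big].
\]
If the inequality in \eqref{eq:snr} holds merely with probability at least $1/2$, then $r\le Cr_0$.
\end{corollary}

The proofs are in Appendices~\ref{ap:nogap} and~\ref{ap:old}. \citet{liu} normalize $\|\Sigma_x\|=1$, and each of their prefactors in \eqref{eq:old} is at least a constant times $\kappa^2$. So Corollary~\ref{co:old} implies their bound, up to absolute constants, for all $N>d+3$.

\subsection{Utility Conditions and Weight Selection}\label{sec:utility}

\begin{corollary}\label{co:iff}
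In the setting of Theorem~\ref{th:main}(a), suppose $\eta\le1$ and $|R+V-\tau\sigma_m^2|>3\eta\sqrt{V(R+V)}$. Then $E_K<E_0$ if and only if
\[
e_m^\top QBQe_m+V<2\sigma_m^2\frac d{N-d-1}\|Qe_m\|^2.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{th:main}(a) gives $|\EK-R-V|\le3\eta\sqrt{V(R+V)}$, so $\EK$ and $R+V$ lie on the same side of $\tau\sigma_m^2$. Substituting $P=I-Q$ in \eqref{eq:R} gives $R-\tau\sigma_m^2=e_m^\top QBQe_m-2\tau\sigma_m^2\|Qe_m\|^2$.
\end{proof}

\paragraph{Remark.} The vector $Qe_m$ is the contrast between tasks that the network removes from the main task. Removing it helps when its signal plus noise, together with the cost $V$ of finding it, is below twice the single-task excess error per unit squared length.

In practice the population quantities are unknown. Every choice $(\lambda,q)$ returns $\hat w_m=X^\dagger Yv$ with the observable vector $v=\Lambda\hat Pe_m$. We also allow $q=K+1$, which gives $v=e_m$. With $\hat\sigma_t^2=\|(I-P_X)Y_t\|^2/(N-d)$, define
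\[
\mathrm{Cr}(v)=\frac1N\|P_XY(v-e_m)\|^2+2\rho\hat\sigma_m^2v_m+(\tau-\rho)\sum_t\hat\sigma_t^2v_t^2,
\]
where the sum runs over all $K+1$ tasks.

\begin{theorem}\label{th:tune}
Let $N\ge2d$ and $K+1\le d/160$. Let $\mathcal H$ be a finite set of pairs $(\lambda,q)$, one of which has $q=K+1$. The network whose pair minimizes $\mathrm{Cr}$ over $\mathcal H$ has expected excess error $\mathcal E_{\rm tuned}$ satisfying
\[
\sqrt{\mathcal E_{\rm tuned}}\le\min_{(\lambda,q)\in\mathcal H}\sqrt{\EK(\lambda,q)}+C\sigma_m\sqrt{\frac{K+1}N}.
\]
\end{theorem}

No gap is assumed, and the last term does not depend on the size of $\mathcal H$ or on the auxiliary signals and noise levels. The proof is in Appendix~\ref{ap:tune}.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We linearize one column of $\hat P$, evaluate the error of the linearized estimator, and then compare the remainder with $V$. Three lemmas, proved in Appendix~\ref{ap:lemmas}, supply the moment bounds. The first two hold for every $\Theta$ and every positive semidefinite noise covariance $D$. We may therefore apply them to $(\Theta F,ZF)$ for any fixed matrix $F$.

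\begin{lemma}\label{lm:var}
We have $\E\hat A=A$. For symmetric $F$,
\[
\Var\tr(F\hat A)=\frac2d\tr(FAFA)-2\Big(\frac1d-\frac1N\Big)\tr(F\Gamma F\Gamma),
\]
and this lies between $\frac2N\tr(FAF\Omega)$ and $\frac4N\tr(FAF\Omega)$. Every fixed linear map $\mathcal T$ into a Euclidean space satisfies $\Lp{\mathcal T(\hat A-A)}8\lesssim\Lp{\mathcal T(\hat A-A)}2$.
\end{lemma}

\begin{lemma}\label{lm:norm}
We have
\[
\Lp{\hat A-A}{16}\lesssim\sqrt{\frac{\|\Omega\|\tr A+\|A\|\tr\Omega}N}+\frac{\tr\Omega}N.
\]
If $s\in\{2,4\}$ and $N-d\ge2s$, then
\[
\Lp{G^\dagger}{2s}\lesssim\frac\kappa{\sqrt N},\qquad\Lp{\hat B-B}s\lesssim\sqrt{\frac{\kappa\|B\|\tr B}d}+\frac{\kappa\tr B}d.
\]
\end{lemma}

\begin{lemma}\label{lm:apriori}
If $\mu$ is admissible, then $\Lp{M(\hat P-P)x}8\lesssim\sqrt{N\,T(x)}$ for every fixed $x\in\mathbb R^p$.
\end{lemma}

Fix an admissible $\mu$. Since $a_q\ge\mu$, we have $k\ge q/2$. Put $\Xi=J^{-1/2}(\hat A-A)J^{-1/2}$, $\xi=\|\Xi\|$, and $\beta=\Lp\xi{16}$. Because $\tr(\Omega J^{-1})/N\le k/d\le1$, Lemma~\ref{lm:norm} with $F=J^{-1/2}$ gives
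\begin{equation}\label{eq:beta}
\beta^2\lesssim\frac{k\|J^{-1/2}\Omega J^{-1/2}\|+\tr(\Omega J^{-1})}N\le\frac{2k}d.
\end{equation}
Lemma~\ref{lm:var} gives $\Var(u^\top\hat Ax)\le\frac2N(u^\top Au\,x^\top\Omega x+u^\top\Omega u\,x^\top Ax)$. Summing over the columns $u$ of $J^{-1/2}$, we get for fixed $x$
\begin{equation}\label{eq:vec}
\Lp{J^{-1/2}(\hat A-A)x}8^2\lesssim\frac{k\,x^*\Omega x+\tr(\Omega J^{-1})\,x^*Ax}N\le\frac{2k}d\,x^*Ax.
\end{equation}
Complex $x$ is covered by separating real and imaginary parts. Let $y=\mu J^{-1}e_m$, so that $y^\top Ay=T$, and define
\[
\Delta=\beta\sqrt T+\sup_\Phi\Lp{J^{-1/2}(\hat A-A)\Phi y}8.
\]
The supremum is over complex matrices $\Phi$ that are diagonal in the basis $(u_j)$ and have $\|\Phi\|\le1$. By \eqref{eq:beta} and \eqref{eq:vec}, $\Delta\lesssim\sqrt{kT/d}$. Part (b) will therefore follow from
\begin{equation}\label{eq:master}
\big|\sqrt{\EK}-\sqrt{R+V}\big|\lesssim\frac\kappa{\gamma^2}\sqrt{\frac kd}\,\Delta,\qquad\gamma=\min_jg_j>0.
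\end{equation}

To prove \eqref{eq:master}, set
\[
x_0=\hat\Theta Pe_m-\Theta e_m=-\Theta Qe_m+G^\dagger ZPe_m,\qquad\ell=\sum_{i\le q<j}\big(u_i^\top(\hat A-A)u_j\big)f_{ij}.
\]
Then
\begin{equation}\label{eq:ell}
\EK=\E\|x_0+\hat\Theta(\hat P-P)e_m\|^2,\qquad\E\|x_0\|^2=R,\qquad\E\ell=0,\qquad\E\,\ell^\top B\ell=V.
\end{equation}
The last identity follows by polarizing the variance formula of Lemma~\ref{lm:var}.

\subsubsection{Linearizing the Column-Wise Low-Rank Perturbation}

Let $\mathcal G=\{\xi\le\gamma/2\}$. Markov's inequality gives
\begin{equation}\label{eq:bad}
\Lp{\one_{\mathcal G^c}}8\le\min\{1,(2\beta/\gamma)^2\}\le2\beta/\gamma.
\end{equation}
The definition of $\gamma$ gives $(1+\gamma)(a_{q+1}+\mu)\le2\mu\le(1-\gamma)(a_q+\mu)$. Also $(1-\xi)J\preceq\hat A+\mu I\preceq(1+\xi)J$. So on $\mathcal G$ the top $q$ eigenvalues of $\hat A$ exceed $\mu$, and the rest are below $\mu$.

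For $z=\mu\mathrm e^{\mathrm i\theta}$ and $a\ge0$ we have $|z-a|^2=(a-\mu)^2\cos^2(\theta/2)+(a+\mu)^2\sin^2(\theta/2)$. Hence $S=J(zI-A)^{-1}$ satisfies
\[
\|S\|\le\phi(\theta):=\frac1{\max\{\gamma,|\sin(\theta/2)|\}},\qquad\int_{-\pi}^\pi\phi^2\lesssim\frac1\gamma,\qquad\int_{-\pi}^\pi\phi^3\lesssim\frac1{\gamma^2}.
\]
On $\mathcal G$, the matrix $\hat S=J^{1/2}(zI-\hat A)^{-1}J^{1/2}$ equals $(I-S\Xi)^{-1}S$, so $\|\hat S-S\|\le2\phi^2\xi$. Cauchy's formula for $\hat Q-Q$ on $|z|=\mu$ and the resolvent identity give, on $\mathcal G$,
\[
J^{1/2}(\hat P-P)e_m=-\frac1{2\pi}\int_{-\pi}^\pi\hat S\,J^{-1/2}(\hat A-A)Sy\;\mathrm e^{\mathrm i\theta}\,d\theta.
\]
By residues, the same expression with $S$ in place of $\hat S$ equals $J^{1/2}\ell$, on the whole sample space. For each $\theta$, the vector $J^{-1/2}(\hat A-A)Sy$ has $L^8$ norm at most $\phi\Delta$. The inequalities of Minkowski and H\"older now yield
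\begin{equation}\label{eq:lin}
\Lp{J^{1/2}\ell}8\lesssim\frac\Delta\gamma,\qquad\Lp{\one_{\mathcal G}J^{1/2}((\hat P-P)e_m-\ell)}4\lesssim\frac{\beta\Delta}{\gamma^2}.
\end{equation}

Put $\alpha=\sqrt{\kappa k/d}$. Lemma~\ref{lm:norm} with $F=(\kappa J)^{-1/2}$ and $s=2$ gives
\begin{equation}\label{eq:theta}
\Lp{\hat\Theta(\kappa J)^{-1/2}}4\lesssim1+\alpha,\qquad\text{hence}\qquad\Lp{\hat\Theta J^{-1/2}}4\lesssim\kappa.
\end{equation}
On $\mathcal G^c$ we bound the two terms separately, using \eqref{eq:bad} and Lemma~\ref{lm:apriori}:
\begin{align*}
\Lp{\one_{\mathcal G^c}\hat\Theta\ell}2&\le\Lp{\hat\Theta J^{-1/2}}4\Lp{\one_{\mathcal G^c}}8\Lp{J^{1/2}\ell}8\lesssim\kappa\beta\Delta/\gamma^2,\\
\Lp{\one_{\mathcal G^c}\hat\Theta(\hat P-P)e_m}2&\le\Lp{G^\dagger}4\Lp{\one_{\mathcal G^c}}8\Lp{M(\hat P-P)e_m}8\lesssim\kappa\beta^2\sqrt T/\gamma^2.
\end{align*}
On $\mathcal G$ we use \eqref{eq:lin} and \eqref{eq:theta}. Since $\beta\sqrt T\le\Delta$, we conclude that
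\begin{equation}\label{eq:step1}
\big|\sqrt{\EK}-\Lp{x_0+\hat\Theta\ell}2\big|\lesssim\kappa\beta\Delta/\gamma^2.
\end{equation}

\subsubsection{Computing the Expected Linearized Error}

Let $\omega=\sqrt\kappa\Lp{J^{1/2}\ell}4$. Then $\sqrt V\le\omega\lesssim\sqrt\kappa\Delta/\gamma$. We claim that
\begin{equation}\label{eq:step2}
\big|\Lp{x_0+\hat\Theta\ell}2-\sqrt{R+V}\big|\lesssim\alpha\omega.
\end{equation}
Together with \eqref{eq:step1} and \eqref{eq:beta}, this proves \eqref{eq:master}.

By \eqref{eq:theta}, the left side of \eqref{eq:step2} is at most $\Lp{\hat\Theta\ell}2+\sqrt V\lesssim(1+\alpha)\omega$. So we may assume $\alpha\le1$ and $\omega>0$. By \eqref{eq:ell},
\begin{equation}\label{eq:expand}
\E\|x_0+\hat\Theta\ell\|^2-R-V=2\E\big\langle\hat\Theta^\top x_0-\E\hat\Theta^\top x_0,\ell\big\rangle+\E\,\ell^\top(\hat B-B)\ell.
\end{equation}

The first term vanishes if $R=0$. Otherwise, apply Lemma~\ref{lm:norm} to the model with signal and noise matrices
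\[
\big[\Theta(\kappa J)^{-1/2},\,-\Theta Qe_m/\sqrt R\big],\qquad\big[Z(\kappa J)^{-1/2},\,ZPe_m/\sqrt R\big].
\]
Its least squares matrix is $[\hat\Theta(\kappa J)^{-1/2},x_0/\sqrt R]$. Its matrix $B$ has norm at most $2$ and trace at most $k+1\le3k$. Reading off the off-diagonal block,
\[
\Lp{(\kappa J)^{-1/2}(\hat\Theta^\top x_0-\E\hat\Theta^\top x_0)}2\lesssim\alpha\sqrt R.
\]
So the first term of \eqref{eq:expand} is $O(\alpha\omega\sqrt R)$.

For the second term, put $t=\alpha+\sqrt V/\omega$ and $J_t=B+t^2\kappa J$. Then $B\preceq J_t$ and $\tr(BJ_t^{-1})\le k/t^2$. Since $t\ge\alpha$, Lemma~\ref{lm:norm} gives $\Lp{J_t^{-1/2}(\hat B-B)J_t^{-1/2}}2\lesssim\alpha/t$. Lemma~\ref{lm:var} gives $\Lp{J_t^{1/2}\ell}4^2\lesssim V+t^2\omega^2\le2t^2\omega^2$. So the second term is $O(\alpha t\omega^2)=O(\alpha^2\omega^2+\alpha\omega\sqrt V)$.

Thus \eqref{eq:expand} is $O(\alpha\omega\sqrt{R+V}+\alpha^2\omega^2)$. If $\sqrt{R+V}\ge\alpha\omega$, dividing by $\sqrt{R+V}$ gives \eqref{eq:step2}. Otherwise both terms on the left of \eqref{eq:step2} are $O(\alpha\omega)$. This proves \eqref{eq:master} and part (b).

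\subsubsection{Absorbing the Remainder into the Variance}

We turn to part (a). Write $b=a_{q+1}$. If $b=0$, then $MQ=0$ almost surely, so $M\hat P=M=MP$, $\EK=R$, and $V=0$. Otherwise take $\mu=b(1+g/2)$. This threshold is admissible, $\mu\le2b$, and $\gamma\ge g/5$. By \eqref{eq:master} and $k\le p$, it suffices to show that $\Delta^2\lesssim phV$.

Let $\delta=\min_tD_{tt}$ and $\Psi=A+\delta I$. Then $\frac12\Psi\preceq\Omega\preceq h\Psi$ and $\Psi\preceq(1+\delta/\mu)J$. Since $\Psi$ commutes with every $\Phi$, the first inequalities in \eqref{eq:beta} and \eqref{eq:vec} give
\begin{align}
\Delta^2&\lesssim\frac{ph}N\big(y^\top\Psi y+(1+\delta/\mu)T\big)=\frac{ph}N\sum_j\frac{c_j^2\mu^2}{(a_j+\mu)^2}\Big(2a_j+\delta+\frac{\delta a_j}\mu\Big)\nonumber\\
&\lesssim\frac{ph}N\Big(\sum_{j>q}(a_j+\delta)c_j^2+b(b+\delta)\sum_{i\le q}\frac{c_i^2}{a_i}\Big).\label{eq:Delta}
\end{align}

We now bound $V$ from below. Take $x$ in the range of $P$ and $x'$ in the range of $Q$, and let $F=(xx'^\top+x'x^\top)/2$. Since $x^\top Ax'=0$, we have $FAF\succeq\frac14(x^\top Ax)x'x'^\top$. Lemma~\ref{lm:var} then gives
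\[
\E(x^\top\hat Ax')^2\ge\frac1{4N}(x^\top Ax)(x'^\top\Psi x').
\]
Apply this to the two coordinates
\[
u_q^\top\ell=u_q^\top\hat A\sum_{j>q}\frac{c_ju_j}{a_q-a_j},\qquad u_{q+1}^\top\ell=\Big(\sum_{i\le q}\frac{c_iu_i}{a_i-b}\Big)^\top\hat Au_{q+1}.
\]
As $B\succeq A$, we obtain
\[
V\ge a_q\E(u_q^\top\ell)^2+b\,\E(u_{q+1}^\top\ell)^2\ge\frac1{4N}\Big(\sum_{j>q}(a_j+\delta)c_j^2+b(b+\delta)\sum_{i\le q}\frac{c_i^2}{a_i}\Big).
\]
Comparison with \eqref{eq:Delta} completes the proof.\qed

\section{Conclusion}

The expected main task error of an under-parameterized linear network is described, with leading constant one, by a truncation bias, a noise variance, and the variance of the learned projection. The description needs no signal-to-noise condition and separates positive from negative transfer outside a small margin. The weights and width can be tuned at a cost of order $\sigma_m\sqrt{(K+1)/N}$ in root excess error. We have not optimized the absolute constants in the remainders. A relative-error formula at a vanishing gap, or for an effective rank comparable to $d$, is not obtained here.

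\appendix

\section{Omitted Items in Section~\ref{sec:proof}}\label{ap:lemmas}

We use three known facts.
\begin{enumerate}
\item[(F1)] A vector-valued polynomial of degree at most two in Gaussian variables has $L^s$ norm at most $s-1$ times its $L^2$ norm, for $s\ge2$. This is hypercontractivity \citep[Chapter 5]{janson}.
\item[(F2)] For a standard Gaussian matrix $H$, fixed matrices $U,F$, and $1\le s\le16$, we have $\Lp{UHF}s\lesssim\|U\|_F\|F\|+\|U\|\|F\|_F$. This is Chevet's inequality combined with Gaussian concentration \citep[Sections 8.7 and 5.2]{vershynin}.
\item[(F3)] For $d\ge2$ and $N>d+s-1$, we have $\Lp{G^\dagger}s\le\mathrm e\sqrt N/(N-d-s+1)$. This is derived in \citet[Appendix B.4]{liu} from \citet[Proposition A.3]{halko}. In all our applications $d\ge80$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lm:var}}

Decompose
\begin{equation}\label{eq:three}
N(\hat A-A)=\Theta^\top(G^\top G-NI)\Theta+(\Theta^\top G^\top Z+Z^\top G\Theta)+(Z^\top P_XZ-dD).
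\end{equation}
The first term is a centered function of $G$. The other two have mean zero given $G$, and are respectively odd and even in $Z$. So the three terms are uncorrelated. Given $G$, the matrix $Z^\top P_XZ$ is Wishart with $d$ degrees of freedom and scale $D$. Adding the three variances gives
\[
\Var\tr(F\hat A)=\frac2N\big[\tr(F\Gamma F\Gamma)+2\tr(F\Gamma FD)+\rho\tr(FDFD)\big],
\]
which rearranges to the stated formula. All three traces are nonnegative, and $\tr(FAF\Omega)$ is the same bracket with $1+\rho$ in place of the coefficient $2$. This gives the two-sided bound.

Each term in \eqref{eq:three} has the law of a Gaussian polynomial of degree two. Apply (F1) to its image under $\mathcal T$. The three images are orthogonal in $L^2$, which gives the last claim.\qed

\subsection{Proof of Lemma~\ref{lm:norm}}

We first show that, for fixed symmetric $S$ and $s\le16$,
\begin{equation}\label{eq:quad}
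\Lp{F^\top(H^\top SH-(\tr S)I)F}s\lesssim\|S\|_F\|F\|\|F\|_F+\|S\|\|F\|_F^2.
\end{equation}
Let $H'$ be an independent copy of $H$. By Jensen's inequality we may replace $(\tr S)I$ by $H'^\top SH'$. The matrices $H_\pm=(H\pm H')/\sqrt2$ are independent and standard Gaussian, and
\[
H^\top SH-H'^\top SH'=H_+^\top SH_-+H_-^\top SH_+.
\]
Given $H_+$, (F2) bounds the $L^s$ norm of $F^\top H_+^\top SH_-F$ by a constant times $\|SH_+F\|_F\|F\|+\|SH_+F\|\|F\|_F$. Bounding the first summand by (F1) and the second by (F2) proves \eqref{eq:quad}.

Apply \eqref{eq:quad} to the first and third terms of \eqref{eq:three}. Their $L^{16}$ norms are at most constants times $\sqrt{N\|\Gamma\|\tr\Gamma}+\tr\Gamma$ and $\sqrt{d\|D\|\tr D}+\tr D$. Conditioning on $G$ and arguing as above bounds the middle term by a constant times
\[
\sqrt{N\|D\|\tr\Gamma}+\sqrt{N\|\Gamma\|\tr D}+\sqrt{\tr\Gamma\,\tr D}.
\]
The first claim follows, since $\Gamma,\rho D\preceq A$ and $\Gamma,D\preceq\Omega$.

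Put $n=N-d-1$. For $N-d\ge2s$ we have $N-d-2s+1\ge n/(2s-1)$, so (F3) gives $\Lp{G^\dagger}{2s}\lesssim\kappa/\sqrt N=\sqrt{\tau\kappa/d}$.

Now let $S=G^{\dagger\top}G^\dagger$, so that $\Lp Ss\lesssim\tau\kappa/d$. Its trace equals that of $(G^\top G)^{-1}$, whose diagonal entries have the law of $1/\chi^2_{n+2}$. Since $n+2>2s$, we have $\Lp{1/\chi^2_{n+2}-1/n}s\lesssim n^{-3/2}$. Together with $\|S\|_F^2\le\|S\|\tr S$, this gives
\[
\Lp{\tr S-\tau}s\lesssim\tau/\sqrt n\le\tau\sqrt{\kappa/d},\qquad\Lp{\,\|S\|_F}s\lesssim\tau\sqrt{\kappa/d}.
\]
Finally,
\[
\hat B-B=(\Theta^\top G^\dagger Z+Z^\top G^{\dagger\top}\Theta)+(Z^\top SZ-(\tr S)D)+(\tr S-\tau)D.
\]
Condition on $G$, and use (F2) for the first term and \eqref{eq:quad} for the second. The $L^s$ norm of the sum is at most a constant times
\[
\sqrt{\frac{\tau\kappa}d}\Big(\sqrt{\|D\|\tr\Gamma}+\sqrt{\|\Gamma\|\tr D}\Big)+\tau\sqrt{\frac\kappa d}\sqrt{\|D\|\tr D}+\frac{\tau\kappa}d\tr D.
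\]
Since $\Gamma,\tau D\preceq B$, this proves the last claim.\qed

\subsection{Proof of Lemma~\ref{lm:apriori}}

Let $U=[u_1,\dots,u_q]$, $A_1=\diag(a_1,\dots,a_q)$, and $O=N^{-1/2}MUA_1^{-1/2}$. From $a_{q+1}\le\mu\le a_q$ we get
\begin{gather*}
x^\top QAQx\le4T(x),\qquad\mu^2\|A_1^{-1/2}U^\top x\|^2\le4T(x),\\
\|MQ\|^2\le N\mu(1+2\xi),\qquad\|O\|^2\le1+2\xi.
\end{gather*}
Also $\Lp\xi{16}\lesssim1$ by \eqref{eq:beta}, and $d\ge160k\ge80q$.

\paragraph{Step 1: $O$ has rank $q$ almost surely, and $\Lp{O^\dagger}{16}\lesssim1$.} For a standard Gaussian vector $\zeta\in\mathbb R^n$ and any fixed $a$, bounding the density by its maximum gives
\begin{equation}\label{eq:ball}
\Pr(\|a+\zeta\|\le t\sqrt n)\le(\sqrt{\mathrm e}\,t)^n.
\end{equation}
Fix a unit vector $v\in\mathbb R^q$ and $t\le1/2$. We can write $\sqrt NOv=a+\nu\zeta$, where $a$ is a function of $G$ with law $\mathcal N(0,s^2I_N)$ and $s^2+\rho\nu^2=1$. Given $G$, the vector $\zeta$ is standard Gaussian on the column space of $G$.

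If $\rho\nu^2\ge t$, then \eqref{eq:ball} in dimension $d$ gives $\Pr(\|Ov\|\le t)\le(\mathrm et)^{d/2}$. Otherwise $s^2\ge1/2$, and $\|Ov\|\le t$ implies $\|a\|\le\sqrt{tN}(1+\|\zeta\|/\sqrt d)$. The length $\|\zeta\|\sim\chi_d$ is independent of $G$. So \eqref{eq:ball} in dimension $N\ge d$ gives
\[
\Pr(\|Ov\|\le t)\le\E\min\big\{1,\sqrt{2\mathrm et}\,(1+\|\zeta\|/\sqrt d)\big\}^d\le(Ct)^{d/2},
\]
where we used $\Lp\zeta d\lesssim\sqrt d$.

Take a $t^2$-net of the unit sphere of $\mathbb R^q$ with at most $(3/t^2)^q$ points. If $\sigma_q(O)\le t$ and $\|O\|\le1/t$, some net point $v$ has $\|Ov\|\le2t$. Hence, for $t$ below an absolute constant,
\[
\Pr(\sigma_q(O)\le t)\le(3/t^2)^q(2Ct)^{d/2}+t^{32}\E\|O\|^{32}\lesssim t^{d/4-3q}+t^{32}\lesssim t^{17}.
\]
Integrating this tail proves the claim.

\paragraph{Step 2: the column bound.} Write $(\hat P-P)x=\hat PQx-\hat QPx$. Since $\hat P$ commutes with $M^\top M$, we have $\|M\hat PQx\|\le\|MQx\|\le\|G\Theta Qx\|+\|P_XZQx\|$. The last two terms are multiples of $\chi_N$ and $\chi_d$ variables. Their sum has $L^8$ norm $\lesssim\sqrt{Nx^\top QAQx}\lesssim\sqrt{N\,T(x)}$.

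For the other part, let $v=N^{-1/2}O^{\dagger\top}A_1^{-1/2}U^\top x$. Then $PM^\top v=Px$, so $\hat QPx=\hat QM^\top v-\hat QQM^\top v$. As $MP$ has rank at most $q$, we have $\|M\hat Q\|=\sigma_{q+1}(M)\le\|MQ\|$. Therefore
\[
\|M\hat QPx\|\le\|M\hat Q\|\|\hat QPx\|\le2\|MQ\|^2\|v\|\le4(1+2\xi)\|O^\dagger\|\sqrt{N\,T(x)}.
\]
H\"older's inequality and Step 1 finish the proof.\qed

\section{Omitted Items in Sections~\ref{sec:formula} and~\ref{sec:utility}}

\subsection{Proof of Theorem~\ref{th:nogap}}\label{ap:nogap}

The bounds \eqref{eq:beta}, \eqref{eq:vec}, \eqref{eq:bad} and the first two identities in \eqref{eq:ell} do not use a gap. By those identities and Lemma~\ref{lm:norm},
\[
\big|\sqrt{\EK}-\sqrt R\big|\lesssim\kappa N^{-1/2}\Lp{M(\hat P-P)e_m}4.
\]
Split $e_m=e_++e_0+e_-$, where $e_+=P(e_m-e_0)$ and $e_-=Q(e_m-e_0)$. Lemma~\ref{lm:apriori} bounds the contribution of $e_0$ by $C\kappa\sqrt{T(e_0)}$. Together with \eqref{eq:bad}, it bounds the contribution of $e_\pm$ on $\{\xi>\gamma/2\}$ by $C\kappa\beta\sqrt T/\gamma$. Both are as required.

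It remains to work on $\mathcal G=\{\xi\le\gamma/2\}$. Let $\hat J=\hat A+\mu I$. Then $\|Mx\|\le\sqrt N\|\hat J^{1/2}x\|$ for all $x$, and on $\mathcal G$
\[
\|\hat J^{-1/2}J^{1/2}\|\le2,\qquad\|\hat P\hat J^{-1}\|\le\frac1{2\mu(1-\gamma/2)},\qquad\|\hat Q\hat J\|\le2\mu(1+\gamma/2).
\]
The eigenvalues of $J$ that occur in $e_-$ are at most $2\mu/(1+\gamma)$. Those that occur in $e_+$ are at least $2\mu/(1-\gamma)$. Since $\hat A-A=\hat J-J$, the following series telescope and converge:
\[
\hat Pe_-=\sum_{n\ge0}\hat P\hat J^{-n-1}(\hat A-A)J^ne_-,\qquad\hat Qe_+=-\sum_{n\ge0}\hat Q\hat J^n(\hat A-A)J^{-n-1}e_+.
\]
These are the usual series solutions of a Sylvester equation \citep[Section VII.2]{bhatia}. Multiply by $\one_{\mathcal G}\hat J^{1/2}$ and apply \eqref{eq:vec} to each term. The $n$-th terms have $L^4$ norms at most constants times
\[
\big[(1-\gamma/2)(1+\gamma)\big]^{-n}\sqrt{k/d}\,\|A^{1/2}e_-\|\quad\text{and}\quad\big[(1+\gamma/2)(1-\gamma)\big]^n\sqrt{k/d}\,\mu\|A^{1/2}J^{-1}e_+\|.
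\]
The first bracket is at least $1+\gamma/4$, and the second is at most $1-\gamma/2$. So each series sums to $O(\gamma^{-1}\sqrt{kT/d})$. As $(\hat P-P)(e_++e_-)=\hat Pe_--\hat Qe_+$, the theorem follows.\qed

\subsection{Proof of Corollary~\ref{co:old}}\label{ap:old}

Write $s_j=\sigma_j(\Theta)$, $\nu=\rho\|D\|$, $b=a_{q+1}$, and $U=s_{q+1}^2+\nu\,e_m^\top Ae_m/s_q^2$. The claim is that $\EK\lesssim\kappa^2(U+q\sigma_m^2/N)$. Weyl's inequality gives $a_q\ge s_q^2$ and $b\le s_{q+1}^2+\nu$. Since $\|Pe_m\|^2\le\min\{1,e_m^\top Ae_m/a_q\}$, we have
\[
\nu\|Pe_m\|^2\le U,\qquad b\|Pe_m\|^2\le U.
\]
Let $x=Qe_m$ and $t=x^\top Ax\le\min\{b,e_m^\top Ae_m\}$. Use $t\le b$ if $\nu\le s_{q+1}^2$, and $t\le e_m^\top Ae_m$ otherwise. In both cases $(b+\nu)t/s_q^2\le6U$. Next, $\|\Gamma x\|^2\le2\|Ax\|^2+2\|\rho Dx\|^2\le2(b+\nu)t$, so
\[
x^\top\Gamma x\le s_{q+1}^2+\|\Gamma x\|^2/s_q^2\le13U.
\]
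It follows that $R\lesssim\kappa U$. Writing $x=e_m-Pe_m$ in $\rho x^\top Dx$, it also follows that $t\lesssim U+\rho\sigma_m^2$.

If $b=0$, then $\EK=R$ and we are done. Otherwise apply Theorem~\ref{th:nogap} with $\gamma=1/2$, noting that $T(e_0)\le T\le t+\mu\|Pe_m\|^2$.

If $a_q\le9b$, take $\mu=b$. Then $t\le9bt/a_q\lesssim U$, so $T\lesssim U$, which suffices.

If $a_q>9b$, take $\mu=\min\{a_q/3,3pb/q\}$. Then $3b\le\mu\le a_q/3$, so $e_0=0$. From $k\le q+pb/\mu$ we get $k\mu\le4pb\le db$ and $k/d\le2q/d+b/a_q$. Hence
\[
\frac{kT}d\le\frac{2qt}d+\frac{bt}{a_q}+b\|Pe_m\|^2\lesssim U+\frac{q\sigma_m^2}N,
\]
which again suffices.

For the last assertion, we may assume $D\ne0$. Each of the events $\sigma_q(G\Theta)\le\|G\|s_q\le C\sqrt Ns_q$ and $\|P_XZ\|\ge\sqrt{d\|D\|}/C$ has probability at least $0.9$. For the second, apply \eqref{eq:ball} to the noisiest column. Their intersection meets any event of probability $1/2$, which gives $r\le C^2r_0$.\qed

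\subsection{Proof of Theorem~\ref{th:tune}}\label{ap:tune}

Give all tasks unit weight and append a noiseless task with labels $Xw_m^*$. In this proof $A,B,\hat A,\hat B$ refer to this model with $p+1$ tasks. For $v\in\mathbb R^p$ put $\bar v=(v,-1)$. The excess loss of $X^\dagger Yv$ is $L(v)=\bar v^\top\hat B\bar v$. Define
\[
R(v)=\bar v^\top B\bar v=\bar v^\top A\bar v+(\tau-\rho)\sum_t\sigma_t^2v_t^2.
\]
The matrices $A$ and $B$ have the same kernel, and $\hat A$ and $\hat B$ vanish on it almost surely. Apply Lemma~\ref{lm:norm} with $F=(A^\dagger)^{1/2}$, and with $F=(B^\dagger)^{1/2}$ and $s=4$, noting that $\kappa\le3$. The maximum of $|\hat\sigma_t^2/\sigma_t^2-1|$ over noisy tasks has $L^4$ norm $\lesssim p^{1/4}/\sqrt{N-d}$. We obtain a random variable $\zeta$ with $\Lp\zeta4\lesssim\sqrt{p/d}$ such that
\[
\pm(\hat A-A)\preceq\zeta A,\qquad\pm(\hat B-B)\preceq\zeta B,\qquad|\hat\sigma_t^2-\sigma_t^2|\le\zeta\sigma_t^2\quad\text{for all }t.
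\]

Put $\nu=\sqrt\rho\,\sigma_m$. Then $\bar e_m^\top A\bar v=\nu^2v_m$ and $\nu^2v_m^2\le R(v)$. The first term of $\mathrm{Cr}(v)$ equals $(\bar v-\bar e_m)^\top\hat A(\bar v-\bar e_m)$. Expanding it and setting $c=\bar e_m^\top\hat A\bar e_m$, we find, simultaneously for all $v$,
\[
|\mathrm{Cr}(v)-c-R(v)|\le\zeta R(v)+4\zeta\nu\sqrt{R(v)},\qquad|L(v)-R(v)|\le\zeta R(v).
\]
For $\zeta\le1/2$ these imply $|\mathrm{Cr}(v)-c-L(v)|\le4\zeta L(v)+6\zeta\nu\sqrt{L(v)}$.

Let $\hat v$ be the selected vector, and let $v$ be the random vector produced by a fixed pair in $\mathcal H$. Put $x=\sqrt{L(\hat v)}$ and $y=\sqrt{L(v)}$. If $\zeta\le1/2$ and $x>y$, then $\mathrm{Cr}(\hat v)\le\mathrm{Cr}(v)$ gives $x^2-y^2\le8\zeta x^2+12\zeta\nu x$. Hence
\begin{equation}\label{eq:tune}
x\le y+12\zeta(x+\nu),
\end{equation}
and \eqref{eq:tune} is trivial in the remaining cases.

Every candidate has $v_m=e_m^\top\hat Pe_m\ge0$, so all terms of $\mathrm{Cr}(\hat v)$ are nonnegative. Moreover, $\mathrm{Cr}(\hat v)\le\mathrm{Cr}(e_m)\le2\tau\hat\sigma_m^2$. Therefore
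\[
x=\|G^\dagger Y(\hat v-e_m)+G^\dagger\epsilon_m\|\le\|G^\dagger\|\big(\sqrt{2N\tau}\,\hat\sigma_m+\|P_X\epsilon_m\|\big),
\]
and Lemma~\ref{lm:norm} gives $\Lp x4\lesssim\nu$. Taking $L^2$ norms in \eqref{eq:tune} yields $\Lp x2\le\Lp y2+C\nu\sqrt{p/d}$, which is the theorem.\qed

\end{document}
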